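# When Must the Collaboration Graph Have Communities?

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative learning methods often group clients by searching for communities in a graph that records whose data help whom. The existence of communities is usually regarded as a property of the data. We ask when the hypothesis space forces them to exist. We study the collaboration graph of Ding & Wang (2022) for arbitrary clients whose personalized risk bounds are of order $\zeta$ and whose pairwise divergences nearly all exceed $\epsilon$. Finite VC dimension is not enough: the optimal modularity can tend to $0$ as $\zeta/\epsilon\to0$. If the Littlestone dimension is $L$, there is always a partition of modularity $1-\tilde O(L\zeta/\epsilon)$ in which every group can share one model. The linear dependence on $L$ is optimal up to logarithms. For linear classifiers and ReLU networks the modularity is also forced to approach $1$, but the communities can be useless. Already for thresholds, there are populations in which every partition of high modularity leaves almost all clients with a poor model.

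## 1 Introduction

When many clients each hold a small sample, they can learn better models together than alone (Blum et al., 2017). One common model is inadequate for heterogeneous clients, and one model per client is expensive, so the clients are often divided into groups. Ding & Wang (2022) derived such groups from a generalization bound. They computed the optimal weight that each client should give to every other client's data, formed a similarity graph from these weights, and partitioned it by maximizing modularity. Their guarantee depends on the optimal modularity, which is left as a parameter of the instance.

This graph is not arbitrary, because the divergences that define it are measured through the hypothesis space. Suppose that clients are numerous enough for their personalized bounds to be small, while two typical clients remain far apart. Must communities then exist, with no clustering assumption on the data? If they do, can each community share a model?

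In this paper we show that the two questions have different answers, and that the VC dimension decides neither. For one space of VC dimension at most $7$, the graph can be an expander. For spaces of finite Littlestone dimension, communities that can share a model always exist, and we determine up to logarithms when they must appear. For spaces of finite bracketing entropy, including linear classifiers and ReLU networks, communities always exist but need not be able to share a model.

## 2 Related Work

Ben-David et al. (2010) bounded the risk of weighted empirical risk minimization through divergences between distributions. Ding & Wang (2022) and Bao et al. (2023) used bounds of this kind to form groups of clients. Mansour et al. (2020), Ghosh et al. (2020), Deng & Qiao (2024) and Guo et al. (2026) learned a few models for many clients. These works assume a group structure or measure their guarantees against the best available one. They do not ask whether the hypothesis space produces it.

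Modularity was introduced by Newman & Girvan (2004). It can be large without planted communities, as in sparse random graphs (Guimerà et al., 2004), treelike graphs (McDiarmid & Skerman, 2018) and random geometric graphs (Davis & Sethuraman, 2018). The closest results to ours come from metric geometry. Matoušek (1997) showed that expanders embed poorly in $\ell_p$, and Andoni et al. (2018) found sparse cuts in graphs embedded in a normed space, at a cost logarithmic in its dimension. Indyk (2001) split point sets in $\ell_\infty$ using coordinatewise medians, an idea that we reuse. Since a finite space $\mathcal H$ places the clients in $\ell_\infty^{|\mathcal H|}$, these methods give communities at a cost of order $\log|\mathcal H|$. We replace this quantity by the Littlestone dimension or the bracketing entropy. Both are at most $\log_2|\mathcal H|$, and both can be small when the linear dimension is infinite.

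Our main lemma builds on the standard optimal algorithm of Littlestone (1988), the irreducible classes of Ghazi et al. (2021), and the decompositions of Lyu (2025). Moran & Yan (2026) obtained nearly linear dependence on the Littlestone dimension for private learning. Privacy concerns the replacement of one example, whereas adjacent clients here may have disjoint supports. We also use random-threshold partitioning (Calinescu et al., 2005; Mendel & Naor, 2007) and min-wise sampling (Broder, 1997). The Ramsey argument for thresholds is in the style of Kalton (2007) and Alon et al. (2019).

## 3 Preliminaries

The instance space $\mathcal X$ is countable, the labels are binary, and the loss is the 0-1 loss. The hypothesis space $\mathcal H$ has VC dimension $d\geqslant1$. Its Littlestone dimension $L\geqslant d$ is the largest depth of a complete binary tree of instances whose every branch is realized by a hypothesis.

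A *population* consists of $N$ clients. Client $i$ has $m_i$ examples from a distribution $\mathcal D_i$, and $M=\sum_i m_i$. We write $\mathcal L_i(h)$ for the risk of $h$ on $\mathcal D_i$, and call $\mathcal L_i(h)-\inf_{h'\in\mathcal H}\mathcal L_i(h')$ its excess risk. The divergence between two clients is $d_{ij}=\sup_{h\in\mathcal H}|\mathcal L_i(h)-\mathcal L_j(h)|$.

Fix $\delta\in(0,1)$ and let $\lambda^2=8(d\log(2M)+\log\frac8\delta)$. Ding & Wang (2022) showed that, with probability at least $1-\delta$, the empirical risk weighted by a probability vector $\boldsymbol\alpha$ is uniformly within $\lambda(\sum_j\alpha_j^2/m_j)^{1/2}$ of its expectation. Its minimizer therefore has excess risk at most $2\sum_j\alpha_jd_{ij}+2\lambda(\sum_j\alpha_j^2/m_j)^{1/2}$ on client $i$. By their Theorem 2, this bound is minimized by

$$\alpha^\star_{ij}\propto m_j[\zeta_i-d_{ij}]_+,\qquad\text{where}\quad\sum_jm_j[\zeta_i-d_{ij}]_+^2=\lambda^2.\tag{1}$$

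Substitution shows that the minimum, the *personalized bound* of client $i$, equals $2\zeta_i$.

Let $\mathbf A=(\alpha^\star_{ij})$. Its rows sum to one, so their similarity matrix is $\mathbf U=\mathbf A\mathbf A^\top$. Put $w_{ij}=U_{ij}/\sum_{a,b}U_{ab}$ and $\pi_i=\sum_jw_{ij}$. For a partition $\mathcal G$ of the clients, let $\mathrm{cut}(\mathcal G)$ be the sum of $w_{ij}$ over ordered pairs in different groups. The modularity is

$$Q(\mathcal G)=1-\mathrm{cut}(\mathcal G)-\sum_{G\in\mathcal G}\pi(G)^2,$$

and $\mathrm{OPT}$ denotes its maximum over all partitions. We describe a population by

$$\bar\zeta=\sum_i\pi_i\zeta_i,\qquad\chi(\epsilon)=\sum_{i,j}\pi_i\pi_j\,\mathbb I(d_{ij}\leqslant\epsilon).$$

Small $\bar\zeta$ means that collaboration is accurate, which can happen even when every $m_i=1$. Small $\chi(\epsilon)$ means that the clients are heterogeneous. Some heterogeneity is needed, since identical clients have $\mathrm{OPT}=0$. A group is *$\epsilon$-servable* if one $h\in\mathcal H$ has excess risk at most $\epsilon$ on all its members.

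If $w_{ij}>0$, then $i$ and $j$ use the data of a common client, so $d_{ij}<\zeta_i+\zeta_j$. Hence

$$\sum_{i,j}w_{ij}d_{ij}\leqslant2\bar\zeta.\tag{2}$$

## 4 Our Work

By Eq. (2), the edges are short when $\bar\zeta$ is small, while typical pairs are far apart when $\chi(\epsilon)$ is small. Our first result shows that this need not create communities, even at constant VC dimension.

**Theorem 1.** *For every $\beta\in(0,1)$ there is a constant $C_\beta$ with the following property. For every $\epsilon\in(0,\frac12]$ and integer $R\geqslant1$, there are a hypothesis space with $d\leqslant7$ and $\log_2|\mathcal H|\leqslant C_\beta R$, and a population such that*

$$\max_i\zeta_i\leqslant4\epsilon/R,\qquad\chi(\epsilon)\leqslant\beta,\qquad\mathrm{OPT}\leqslant\beta.$$

*If the bound on $|\mathcal H|$ is dropped, one space with $d\leqslant7$ works for all $\beta,\epsilon,R$.*

The proof is in Appendix A. For positive results, we reduce the problem to splitting one set of clients. Call a population *$(\epsilon,\rho)$-splittable* if there are numbers $c_{ij}\geqslant0$ with $\sum_{i,j}w_{ij}c_{ij}\leqslant\rho$ such that every nonempty set $S$ of clients has a random partition with two properties:

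- Each part has diameter at most $\epsilon$ or $\pi$-weight at most $\frac34\pi(S)$.
- Any $i,j\in S$ are separated with probability at most $c_{ij}$.

**Lemma 1.** *If a population is $(\epsilon,\rho)$-splittable with $0<\rho\leqslant1$, then $\mathrm{OPT}\geqslant1-\chi(\epsilon)-4\rho\ln(e/\rho)$.*

Lemma 1 follows by recursive splitting, as shown in Appendix B.

### 4.1 Communities with Finite Littlestone Dimension

To split the clients, we let each one select a hypothesis on which its risk is unusual, and we group equal selections. Nearby clients have nearly nested sets of candidates. For finite $\mathcal H$, selecting the first candidate in a random order works because the logarithm of the number of candidates has range $\ln|\mathcal H|$. The next lemma supplies a substitute for this logarithm whose range is nearly linear in $L$.

Let $\mathcal Z$ be countable and $\Omega=\{0,1\}^{\mathcal Z}$. A set $V\subseteq\Omega$ is *$k$-local* if membership depends on the values at some $k$ or fewer points.

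**Lemma 2.** *Let $\mathcal F\subseteq\Omega$ have Littlestone dimension $L\geqslant1$, let $k\geqslant1$, and let $\xi\in(0,1)$. Let $\mathcal E\supseteq\mathcal F$ consist of the functions that, on each set of at most $k+L+1$ points, agree with some member of $\mathcal F$. There are a random map $\mathrm{sel}$ and a deterministic function $\Psi$ on the $k$-local sets with the following properties. The value $\mathrm{sel}(V)$ belongs to $V\cap\mathcal E$, or equals $\bot$ if that set is empty. The function $\Psi$ takes values in $[0,\Psi_{\max}]$, where $\Psi_{\max}=O(L\ln(2kL/\xi))$. Whenever $V\cap\mathcal E\subseteq V'$,*

$$\Pr[\mathrm{sel}(V)\ne\mathrm{sel}(V')]\leqslant\Psi(V')-\Psi(V)+\xi.\tag{3}$$

We prove Lemma 2 in Appendix C. Applying it once to split the clients and once to choose their models gives the main result.

**Theorem 2.** *There is a universal constant $C$ such that the following holds. Let $\mathcal H$ have finite Littlestone dimension $L$, and let $\epsilon\in(0,1)$. If a population satisfies*

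$$\rho:=C\,\frac{L\bar\zeta}{\epsilon}\ln\Big(e+\frac L{\bar\zeta}\Big)\leqslant1,$$

*then it has a partition $\mathcal G$ into $\epsilon$-servable groups with $Q(\mathcal G)\geqslant1-\chi(\epsilon)-7\rho\ln(e/\rho)$.*

The proof is in Appendix D. The bound does not depend on the size of $\mathcal H$ or $\mathcal X$, and depends on the population only through $\bar\zeta$ and $\chi$. The populations of Theorem 1 have $L\bar\zeta/\epsilon\leqslant4C_\beta$ and modularity at most $\beta$, for arbitrarily large $R$. Thus, in the worst case over spaces of Littlestone dimension $L$, communities become unavoidable at $\bar\zeta\approx\epsilon/L$, up to logarithmic factors.

The groups also suit the training step of Ding & Wang, which uses $\boldsymbol\alpha_G=\frac1{|G|}\sum_{i\in G}\boldsymbol\alpha_i^\star$. Let $\zeta_G$ be the average of $\zeta_i$ over $G$. By their deviation bound and convexity, with probability at least $1-\delta$ the $\boldsymbol\alpha_G$-weighted empirical risk is uniformly within $\zeta_G$ of the group's average risk. On an $\epsilon$-servable group, its minimizer therefore has average excess risk at most $\epsilon+2\zeta_G$.

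### 4.2 Communities with Finite Bracketing Entropy

Linear classifiers can have infinite Littlestone dimension, so they need another argument. The *uniform bracketing entropy* $B(\theta)$ is the least number with the following property: for every distribution $\nu$ on $\mathcal X$, the space $\mathcal H$ can be divided into at most $e^{B(\theta)}$ subclasses, each of whose members all agree outside one set of $\nu$-measure at most $\theta$.

**Theorem 3.** *Let $\epsilon\in(0,1)$. If a population satisfies $\rho:=16\,(2+B(\epsilon/16))\,\bar\zeta/\epsilon\leqslant1$, then*

$$\mathrm{OPT}\geqslant1-\chi(\epsilon)-4\rho\ln(e/\rho).$$

**Lemma 3.** *Let $\mathcal H$ consist of the sign classifiers of fully connected ReLU networks with $T$ layers, whose input dimension and width are at most $n$. Then $B(\theta)=O(p\ln(p/\theta))$ for $\theta\in(0,\frac12)$, where $p=(n+1)^T$. The case $T=1$ gives linear classifiers.*

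Both proofs are in Appendix E. Since $B\leqslant\ln|\mathcal H|$, Theorem 1 shows that the linear dependence on $B$ is necessary. For heterogeneous clients learning linear classifiers in dimension $n$, the optimal modularity is close to $1$ once $\bar\zeta\ll\epsilon/(n\ln(n/\epsilon))$.

Unlike Theorem 2, Theorem 3 does not make the groups servable. The next theorem shows that this cannot be repaired.

**Theorem 4.** *Let $\mathcal H$ be the thresholds on $\mathbb Z$. For every $\beta\in(0,1)$ there is a population with $\max_i\zeta_i\leqslant\beta$, $\chi(1/5)\leqslant\beta$ and $\mathrm{OPT}\geqslant1-\beta$ that has the following property. For every partition $\mathcal G$ and every choice of one hypothesis per group, at least a fraction $Q(\mathcal G)-\beta$ of the clients have excess risk at least $1/4$.*

We prove Theorem 4 in Appendix F. In this population every personalized bound is small and the optimal modularity is almost perfect. Yet a partition that serves all clients must have modularity at most $\beta$, however many groups it uses.

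## 5 Conclusion

In this paper we study when the hypothesis space forces the collaboration graph to have communities. Finite VC dimension does not suffice. Finite bracketing entropy forces high modularity, and finite Littlestone dimension forces high modularity with groups that can share a model. The dependence on both parameters is optimal up to logarithms. Our partitions are constructed from the distributions, and we do not claim that they can be found efficiently from samples. A complete characterization of the spaces that force high modularity remains open.

# A Proof of Theorem 1

*Proof.* Fix a prime $p\equiv1\pmod4$ with $\Delta=p+1\geqslant25/\beta$. By enlarging $C_\beta$, we may assume $R\geqslant\Delta$. For every prime $q\equiv1\pmod{4p}$, Lubotzky et al. (1988) give a $\Delta$-regular graph with $N=q(q^2-1)/2$ vertices and girth at least $2\log_pq$. All its adjacency eigenvalues other than the top one have absolute value at most $2\sqrt p$. Take the least such $q>p^{7R}$. The girth exceeds $14R$, and the prime number theorem for progressions gives $\log_2N\leqslant C_\beta R$.

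The instances are the pairs $(b,t)$, where $b$ is a vertex and $t\in\{1,\dots,R\}$, together with a point $x_0$. For each vertex $a$ define

$$h_a(b,t)=\mathbb I(\mathrm{dist}(a,b)<t),\qquad h_a(x_0)=0.$$

**VC dimension.** If eight points were shattered, three hypotheses $h_{a_1},h_{a_2},h_{a_3}$ would display all eight patterns. The pattern $111$ puts their centers within distance $2R$ of one another. Every vertex relevant to a nonzero pattern then lies in one ball of radius $3R$. By the girth bound, this ball is a tree whose distances are the graph distances.

Let $o$ be the vertex common to the three paths between the centers, and rename the centers so that $a_1$ is closest to $o$. For any $b$ in the tree, the path from $b$ to $a_2$ or to $a_3$ passes through $o$. Thus $\mathrm{dist}(b,a_1)\leqslant\max\{\mathrm{dist}(b,a_2),\mathrm{dist}(b,a_3)\}$, and the pattern $011$ is impossible. Hence $d\leqslant7$. The same argument applies to the disjoint union of all these spaces, with each hypothesis extended by zero.

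**The population.** There is one client for each vertex $b$. It puts mass $\eta=2\epsilon/R$ on each $(b,t)$ and the remaining mass on $x_0$, always with label $0$. Then $\mathcal L_b(h_a)=\eta[R-\mathrm{dist}(a,b)]_+$, so

$$d_{ab}=\eta\min\{R,\mathrm{dist}(a,b)\}.$$

The ball of radius $\lfloor R/2\rfloor+1$ is at least $\Delta-1$ times as large as that of radius $\lfloor R/2\rfloor$. So at most a fraction $1/(\Delta-1)\leqslant\beta$ of all clients lie within divergence $\epsilon$ of a given one.

Give each client $m$ examples. The quantity $\lambda^2/(m\eta^2)$ exceeds $4+\Delta$ at $m=1$, tends to zero, and decreases by a factor of at most two at each step. For some $m$ it therefore lies in $[(9+\Delta)/4,\,4+\Delta]$. Eq. (1) then has a common solution $\zeta\in[3\eta/2,2\eta]$, given by $\zeta^2+\Delta(\zeta-\eta)^2=\lambda^2/m$.

Consequently $\mathbf A=s\mathbf I+(1-s)\mathbf P$, where $\mathbf P$ is the random walk matrix and $s\leqslant3/\Delta$. Thus $\pi$ is uniform and $\chi(\epsilon)\leqslant\beta$. The nontrivial eigenvalues of $\mathbf U=\mathbf A^2$ are at most $(3/\Delta+2/\sqrt\Delta)^2\leqslant25/\Delta$. Every partition satisfies

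$$Q(\mathcal G)=\frac1N\sum_G\mathbf 1_G^\top\Big(\mathbf U-\frac{\mathbf 1\mathbf 1^\top}N\Big)\mathbf 1_G\leqslant\frac{25}\Delta\leqslant\beta.\qquad\square$$

# B Proof of Lemma 1

*Proof.* Start with a single group. For $r=\lceil\log_{4/3}(1/\rho)\rceil$ rounds, replace every group of diameter greater than $\epsilon$ by a fresh draw of its random partition. The expected cut is at most $r\rho$, so some outcome has cut at most $r\rho$.

Each final group has diameter at most $\epsilon$ or weight at most $(3/4)^r\leqslant\rho$. The first kind contributes at most $\chi(\epsilon)$ to $\sum_G\pi(G)^2$, and the second at most $\rho$. Finally, $(r+1)\rho\leqslant4\rho\ln(e/\rho)$. $\square$

# C Proof of Lemma 2

*Proof.* A *cylinder* is a nonempty subset of $\Omega$ obtained by prescribing finitely many values. For $-1\leqslant\ell\leqslant L$, an *$\ell$-cell* is a cylinder $\mathsf C$ that prescribes at most $k+L-\ell$ values and for which $\mathcal F\cap\mathsf C$ has Littlestone dimension at most $\ell$. The empty class has dimension $-1$. In particular, $\Omega$ is an $L$-cell.

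The *rank* of $u\in\Omega$ is the least $\ell$ such that $u$ lies in an $\ell$-cell. Thus $\mathcal E$ is exactly the set of functions of nonnegative rank.

Let $\mathsf C$ be an $\ell$-cell with $\ell\geqslant0$. At any unprescribed point, at most one of the two restrictions of $\mathcal F\cap\mathsf C$ has dimension $\ell$. We can therefore fix a *center* $c\in\mathsf C$ such that

$$v\in\mathsf C,\ v(z)\ne c(z)\quad\Longrightarrow\quad\{u\in\mathsf C:u(z)=v(z)\}\text{ is an }(\ell-1)\text{-cell}.\tag{4}$$

Every member of $\mathsf C$ other than $c$ has rank less than $\ell$.

**Step 1: a shallow decision tree for each local set.** Given $V$, first query the at most $k$ points that determine membership in $V$. Each node of the tree is a cylinder $\mathsf N$. Let $\ell$ be least such that $\mathsf N$ is contained in an $\ell$-cell $\mathsf C$. If $\ell=-1$, make $\mathsf N$ a leaf. Otherwise the center $c$ of $\mathsf C$ belongs to $\mathsf N$, by Eq. (4) and the minimality of $\ell$. There are two cases.

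- If $c$ has rank $\ell$, make $\mathsf N$ a leaf and call $c$ its *leader*.
- Otherwise $c$ lies in an $\ell'$-cell $\mathsf C'$ with $\ell'<\ell$. Query the at most $k+L+1$ points prescribed by $\mathsf C'$. Each resulting node lies in $\mathsf C'$ or excludes $c$, so its value of $\ell$ is smaller.

The tree has depth at most $J=(L+2)(k+L+1)$. Every leaf meeting $\mathcal E$ has a leader, whose rank is strictly larger than that of any other function in the leaf.

**Step 2: counting leaders in a cell.** Put $b=4J/\xi$ and give $u\in\mathcal E$ the weight $\omega(u)=b^{\mathrm{rank}(u)}$. Fix one of the trees, and any $\ell$-cell $\mathsf C$ with center $c$. Follow a function $v\in\mathsf C\cap\mathcal E$ down the tree while maintaining a cell, initially $\mathsf C$. Whenever $v$ disagrees with the current center at a queried point, replace the cell using Eq. (4).

If there are $j$ replacements, then $v$ has rank at most $\ell-j$. The set of steps at which replacements occur determines all the answers, and hence the leaf. The empty set gives the leaf containing $c$. Therefore the leaders that lie in $\mathsf C$ but outside the leaf containing $c$ have total weight at most

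$$\sum_{j\geqslant1}\binom Jjb^{\ell-j}\leqslant b^\ell(e^{J/b}-1)\leqslant\frac\xi2\,b^\ell.\tag{5}$$

**Step 3: comparing two trees.** Let $\Lambda(V)$ be the set of leaders of the tree for $V$ that belong to $V$, and let $W(V)$ be their total weight. If $V\cap\mathcal E\neq\emptyset$, then $1\leqslant W(V)\leqslant2b^L$, by Eq. (5) with $\mathsf C=\Omega$.

Suppose $V\cap\mathcal E\subseteq V'$ and take $u\in\Lambda(V)\setminus\Lambda(V')$. In the tree for $V'$, the function $u$ lies in a leaf with a leader $u'\in\Lambda(V')$ of strictly larger rank. That leaf is contained in a $\mathrm{rank}(u')$-cell centered at $u'$. In the tree for $V$, the functions $u$ and $u'$ lie in different leaves, because $u$ has the largest rank in its own leaf. By Eq. (5), all the functions $u$ associated with a given $u'$ have total weight at most $\frac\xi2\omega(u')$. Summing over $u'$ gives

$$\omega\big(\Lambda(V)\setminus\Lambda(V')\big)\leqslant\frac\xi2W(V').$$

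**Step 4: selection.** There are countably many leaders in all the trees together. Give each leader $u$ an independent exponential clock of rate $\omega(u)$, and let $\mathrm{sel}(V)$ be the member of $\Lambda(V)$ whose clock rings first. Put $\Psi(V)=1+\ln W(V)$. If $\Lambda(V)$ is empty, put $\mathrm{sel}(V)=\bot$ and $\Psi(V)=0$. We may take $\Psi_{\max}=2+L\ln b$.

Eq. (3) is immediate if $\Lambda(V)$ is empty. Otherwise the selections agree whenever the first clock in $\Lambda(V)\cup\Lambda(V')$ belongs to both sets. By Step 3, the symmetric difference has weight at most $W(V')-W(V)+\xi W(V')$. Thus

$$\Pr[\mathrm{sel}(V)\ne\mathrm{sel}(V')]\leqslant1-\frac{W(V)}{W(V')}+\xi\leqslant\Psi(V')-\Psi(V)+\xi.\qquad\square$$

# D Proof of Theorem 2

We begin with a supporting lemma.

**Lemma 4.** *Let $\sigma,\sigma'$ take finitely many real values, with $|\sigma-\sigma'|\leqslant\eta$ on $\mathcal E$. Suppose that $\mathrm{sel}$ and $\Psi\in[0,\Psi_{\max}]$ satisfy Eq. (3) on their superlevel sets. If $t$ is independent of $\mathrm{sel}$ and uniform on an interval of length $\epsilon/4$, then*

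$$\Pr\big[\mathrm{sel}\{\sigma>t\}\ne\mathrm{sel}\{\sigma'>t\}\big]\leqslant8\eta\Psi_{\max}/\epsilon+2\xi.$$

*Proof.* Fix $t$. On $\mathcal E$, both sets lie between $V^-=\{\sigma>t+\eta\}$ and $V^+=\{\sigma>t-\eta\}$. If their selections differ, the selection changes along at least two of these four inclusions. Adding the four instances of Eq. (3) and dividing by two bounds the probability by $\Psi(V^+)-\Psi(V^-)+2\xi$. The two potential terms are translates by $2\eta$ of one function of $t$ with values in $[0,\Psi_{\max}]$. Their difference therefore integrates to at most $2\eta\Psi_{\max}$ over any interval. $\square$

We also use the following standard fact (Li et al., 2001). For a class of VC dimension at most $v$, where $v\geqslant1$, every distribution has a *$\gamma$-approximation* of size $O(v/\gamma^2)$. This is a multiset whose averages are within $\gamma$ of the true expectations, uniformly over the class.

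*Proof of Theorem 2.* Let $\mathcal F$ be the class of loss functions $(x,y)\mapsto\mathbb I(h(x)\ne y)$. It has Littlestone dimension $L$. Put $\gamma=\xi=\bar\zeta$. For large $C$, the assumption $\rho\leqslant1$ gives $\gamma\leqslant\epsilon/8$.

Let $P_i$ be a $\gamma$-approximation of $\mathcal D_i$ of size $s=O(L/\gamma^2)$, and write $P_iu$ for the average of $u$ over it. Apply Lemma 2 with $k=(q+1)s$, where $q\geqslant1$ is an integer of order $L\ln(2Ls)$ specified below. Then $\Psi_{\max}=O(L\ln(e+L/\bar\zeta))$.

Members of $\mathcal E$ agree with members of $\mathcal F$ on any $\max\{2s,L+1\}$ points. Hence $\mathcal E$ has VC dimension at most $L$, and

$$|P_iu-P_ju|\leqslant\eta_{ij}:=d_{ij}+2\gamma\qquad(u\in\mathcal E).$$

Put $c_{ij}=10\eta_{ij}\Psi_{\max}/\epsilon+2\xi$. By Eq. (2), $\sum_{i,j}w_{ij}c_{ij}\leqslant\rho$ when $C$ is large.

**Step 1: the population is $(\epsilon,\rho)$-splittable.** Fix a set $S$ of clients. Consider the sets $\{i\in S:P_iu>a\}$ and $\{i\in S:P_iu<a\}$ for $u\in\mathcal E$ and $a\in\mathbb R$. By Sauer's lemma, they have at most $2(n+1)(ns+1)^L$ traces on $n$ clients. Their VC dimension is thus $O(L\ln(2Ls))$, independently of $k$. Choose $q$ so that $\pi(\cdot\mid S)$ has a $\frac14$-approximation $S'$ of size $q$ for this family.

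Let $\mathrm{med}(u)$ be the lower median of $(P_iu)_{i\in S'}$. For each $u\in\mathcal E$, the clients of $S$ with $P_iu>\mathrm{med}(u)$ have weight at most $\frac34\pi(S)$. The same holds for those with $P_iu<\mathrm{med}(u)$.

The score $\sigma_i(u)=|P_iu-\mathrm{med}(u)|$ depends on at most $k$ points. Draw $t$ uniformly from $(0,\epsilon/4)$ and let $u_i=\mathrm{sel}\{\sigma_i>t\}$. Group the clients by $u_i$ and, when $u_i\ne\bot$, by the sign of $P_iu_i-\mathrm{med}(u_i)$.

Every part with $u_i\ne\bot$ has weight at most $\frac34\pi(S)$. In the remaining part, $|P_if-\mathrm{med}(f)|\leqslant\epsilon/4$ for all $f\in\mathcal F$, so the diameter is at most $\epsilon/2+2\gamma\leqslant\epsilon$. Equal selections with opposite signs require $2t<\eta_{ij}$, which has probability at most $2\eta_{ij}/\epsilon$. Together with Lemma 4, this bounds the separation probability by $c_{ij}$. Lemma 1 now gives a partition $\mathcal G_1$ with

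$$Q(\mathcal G_1)\geqslant1-\chi(\epsilon)-4\rho\ln(e/\rho).$$

**Step 2: servable groups with a small cut.** Now use the scores $\sigma_i(u)=\min_{f\in\mathcal F}P_if-P_iu$, with $t$ uniform on $(-\epsilon/4,0)$. No selection is $\bot$, and $|\sigma_i-\sigma_j|\leqslant2\eta_{ij}$ on $\mathcal E$. By Lemma 4, grouping clients by their selections has expected cut at most $2\rho$. Fix an outcome with at most this cut.

In a group $G$ with selection $u$, every client has $P_iu\leqslant\min_fP_if+\epsilon/4$. Let $\bar P$ be the $\pi$-weighted average of the $P_i$ over $G$. The class $\{\mathbb I(f\ne u):f\in\mathcal F\}$ has VC dimension at most $L$, so $\bar P$ has a $\gamma$-approximation of size $s$ for it. Some $f\in\mathcal F$ agrees with $u$ on that multiset, and hence $\bar P(f\ne u)\leqslant\gamma$.

By Markov's inequality, the clients with $P_i(f\ne u)>\epsilon/2$ have weight at most $2\gamma\pi(G)/\epsilon$. Make them singletons, which are servable. On each remaining client, the hypothesis corresponding to $f$ has excess risk at most $\epsilon/4+\epsilon/2+2\gamma\leqslant\epsilon$. The singletons increase the cut by at most $4\gamma/\epsilon\leqslant\rho$ in total. We obtain a partition $\mathcal G_2$ into servable groups with cut at most $3\rho$.

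**Step 3: common refinement.** The common refinement of $\mathcal G_1$ and $\mathcal G_2$ has servable groups. Its cut is at most the sum of the two cuts, and refinement does not increase $\sum_G\pi(G)^2$. Its modularity is therefore at least $Q(\mathcal G_1)-3\rho$. $\square$

# E Proof of Theorem 3 and Lemma 3

*Proof of Theorem 3.* Fix a set $S$ of clients, and let $\nu$ be the $\pi$-weighted average of their marginals on $\mathcal X$. Divide $\mathcal H$ into $n\leqslant e^{B(\epsilon/16)}$ nonempty subclasses $\mathcal H_c$, each agreeing outside a set $X_c$ with $\nu(X_c)\leqslant\epsilon/16$. Choose $h_c\in\mathcal H_c$, and let $\mu_c$ be a median of $\mathcal L_i(h_c)$ under $\pi(\cdot\mid S)$. On the set $\mathcal E$ of the $2n$ indices $(c,\pm)$, define

$$\sigma_i(c,\pm)=\sup_{h\in\mathcal H_c}\pm(\mathcal L_i(h)-\mu_c).$$

Then $|\sigma_i-\sigma_j|\leqslant d_{ij}$. If $\sigma_i(c,+)>\epsilon/4$, then $\mathcal L_i(h_c)>\mu_c$ or client $i$ gives $X_c$ mass greater than $\epsilon/4$. By the choice of the median and Markov's inequality, such clients have weight at most $(\frac12+\frac14)\pi(S)$. The same holds for $(c,-)$.

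Let $\mathrm{sel}(V)$ be the first index of $V$ in a uniformly random order, and let $\Psi(V)=1+\ln|V|$. For the empty set use $\bot$ and $0$. Eq. (3) holds with $\xi=0$ and $\Psi_{\max}=2+B(\epsilon/16)$.

Draw $t$ uniformly from $(\epsilon/4,\epsilon/2)$ and group the clients by $\mathrm{sel}\{\sigma_i>t\}$. The part labeled $\bot$ has diameter at most $\epsilon$, and every other part has weight at most $\frac34\pi(S)$. By Lemma 4 we may take $c_{ij}=8d_{ij}\Psi_{\max}/\epsilon$. Eq. (2) and Lemma 1 finish the proof. $\square$

*Proof of Lemma 3.* We use the container lemma of Braverman et al. (2021). For every finite $Y\subset\mathbb R^r$ and $\theta\in(0,\frac12)$, there are $(r/\theta)^{O(r)}$ subsets of $Y$ such that the trace of any halfspace is contained in one of them, with at most $\theta|Y|$ extra points.

Given a countably supported $\nu$, keep finitely many atoms of total mass at least $1-\theta$. Let $J$ be their number. Replace each atom $y$ by $\lceil J\nu(y)\rceil$ copies, distinguished by one extra coordinate. There are at most $2J$ copies. Classify halfspaces by their container and the container of their complement. Halfspaces in one class can disagree at a retained atom only if all its copies lie in both containers. Such atoms have total mass at most $4\theta$. Adding the discarded mass and rescaling $\theta$, halfspaces in $\mathbb R^r$ have $B(\theta)=O(r\ln(r/\theta))$.

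For networks, refine the classes one layer at a time. Suppose that, within a class, the on/off states of all units before layer $t$ are fixed functions of the input outside an exceptional set. Outside that set, every preactivation in layer $t$ is linear in a feature vector $\Phi_t(x)$ common to the class. Indeed, take $\Phi_1(x)=(1,x)$, and form $\Phi_{t+1}$ from the constant $1$ and the products of $\Phi_t$ with each state in layer $t$. The dimension of $\Phi_t$ is at most $(n+1)^t$.

For each unit in layer $t$, apply the halfspace bound to the image of $\nu$ under $\Phi_t$, with accuracy $\theta/p$. There are at most $p$ units, so the final exceptional set has mass at most $\theta$. The feature dimensions, summed over all units, total at most $\sum_{t<T}n(n+1)^t+(n+1)^T\leqslant2p$. The logarithm of the number of classes is therefore $O(p\ln(p/\theta))$. $\square$

# F Proof of Theorem 4

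A *type* is an increasing tuple $v=(v_1,\dots,v_k)$ of positive integers. A *grid* is a set of types $Y_1\times\dots\times Y_k$, where the $Y_r$ are finite and all of $Y_r$ precedes $Y_{r+1}$. An integer-valued map $g$ on types is *interior* if $v_1<g(v)\leqslant v_k$ for all $v$.

**Lemma 5.** *For every $k\geqslant2$ and $\tau>0$ there is a finitely supported rational distribution on grids with the following property. If $v,v'$ are independent uniform types from one random grid, then $\Pr[g(v)=g(v')]\leqslant\tau$ for every interior map $g$.*

*Proof.* Put $J=\lceil4k/\tau\rceil$ and restrict to types in $\{1,\dots,n\}$, where $n$ is large. By the minimax theorem, it suffices to find, for every random interior map $g$, one grid with collision probability at most $3k/J$. Since $3k/J<\tau$, the resulting distribution can be made rational.

Color each $(k+1)$-set $z=\{z_1<\dots<z_{k+1}\}$ by the vector

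$$\Big(\big\lfloor J\Pr[g(z\setminus\{z_r\})\leqslant z_r]\big\rfloor\Big)_{r\leqslant k+1}.$$

By Ramsey's theorem, for $n$ depending only on $k$ and $J$, there is a monochromatic set $y_1<\dots<y_{2kJ+1}$. Form the grid by dividing its even-indexed elements into $k$ consecutive blocks of size $J$.

If $y_{2a}<y_{2b}$ are consecutive entries of a type $v$ in the grid, monochromaticity gives $\Pr[y_{2a+1}<g(v)\leqslant y_{2b-1}]\leqslant1/J$. So, except with probability $k/J$, the value $g(v)$ lies in $(y_{2a-1},y_{2a+1}]$ for some entry $y_{2a}$ of $v$. These intervals are disjoint for distinct $a$, and two independent types share an entry with probability at most $k/J$. The collision probability is thus at most $3k/J$. $\square$

*Proof of Theorem 4.* Put $a=\beta/40$ and $\tau=\beta^2/36$, and fix an even $k\geqslant1/a$. Take the distribution of Lemma 5 and mix it uniformly over $r=\lceil1/\beta\rceil$ translates occupying disjoint intervals. The collision bound still holds. Let $\nu(v,v')$ be the resulting law of the two types, with marginal $\nu(v)$.

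**Step 1: the intended weights.** Take $N$ clients, of which $N\nu(v)$ have type $v$. We let $N\to\infty$ through values for which all these counts are even integers. Write $v(i)$ for the type of client $i$, and define

$$K_{ij}=\frac{\nu(v(i),v(j))}{N\,\nu(v(i))\,\nu(v(j))}.$$

The matrix $\mathbf K$ is symmetric and doubly stochastic, with entries $O(1/N)$. It is positive semidefinite because the two types are conditionally i.i.d. Hence $0\preceq\mathbf K^2\preceq\mathbf K\preceq\mathbf I$.

Start with $\theta_{ii}=a$ and $\theta_{ij}=K_{ij}/8$ for $i\ne j$. Let $b=\max_i\sum_j\theta_{ij}^2=a^2+O(1/N)$. Give every client $m$ examples, where $m$ is the largest integer for which $\lambda^2/m\geqslant b$ when $M=Nm$. Since $\lambda^2\geqslant8\log N$, we have $m\to\infty$. Maximality gives $\lambda^2/m<(1+1/m)b=a^2+o(1)$.

Match the clients in pairs of equal type. Matched clients have equal row norms, so we can increase $\theta_{ij}=\theta_{ji}$ on each matched pair by $o(1)$ to obtain

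$$\sum_j\theta_{ij}^2=\lambda^2/m\qquad\text{for every }i.\tag{6}$$

For large $N$, all off-diagonal entries are at most $a/2$, and every row sum is $a+\frac18+o(1)\leqslant\frac14$.

**Step 2: the distributions.** Client $i$ puts mass $1/(2k)$ on each entry of $v(i)$, labeling the first half $0$ and the second half $1$. For every $j$, it puts mass $\theta_{ij}$ on each of the labeled examples $(-2j,1)$ and $(1-2j,0)$. The remaining mass is divided equally between $(0,0)$ and $(0,1)$.

Let $h_t(x)=\mathbb I(x\geqslant t)$, and let $F_i(t)$ be the fraction of entries of $v(i)$ below $t$. Then

$$\mathcal L_i(h_t)=\frac14+\frac12\Big|F_i(t)-\frac12\Big|+\sum_j\theta_{ij}\,\mathbb I(t=1-2j).$$

For $i\ne j$, the largest risk difference over $t\leqslant0$ is $a-\theta_{ij}$. If $\theta_{ij}>0$, the two types lie in a common grid, so the difference over $t>0$ is at most $1/(2k)\leqslant a/2$. Thus $[a-d_{ij}]_+=\theta_{ij}$ for all $i,j$. By Eqs. (1) and (6), $\zeta_i=a$ and $\alpha^\star_{ij}\propto\theta_{ij}$.

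The $r$ translates form isomorphic blocks of $\mathbf U$ with no edges between them. Clients in different translates have divergence at least $1/4$. Therefore $\mathrm{OPT}\geqslant1-1/r$ and $\chi(1/5)\leqslant1/r$.

**Step 3: high modularity forces poor models.** In operator norm, $\mathbf A=(8a\mathbf I+\mathbf K)/(8a+1)+o(1)$. Hence $\|\mathbf A-\mathbf K\|\leqslant8a+o(1)$ and $\|\mathbf A\|\leqslant1+o(1)$. For large $N$ this gives $\mathbf U\preceq\mathbf K^2+17a\mathbf I\preceq\mathbf K+17a\mathbf I$. Also $\mathbf 1^\top\mathbf U\mathbf 1=\|\mathbf A^\top\mathbf 1\|_2^2\geqslant N$. Every partition thus satisfies

$$Q(\mathcal G)\leqslant\frac1N\sum_G\mathbf 1_G^\top\mathbf K\mathbf 1_G+17a.$$

Assign one threshold to each group. Call a client of type $v$ *served* if its threshold lies in $(v_1,v_k]$. Every other client has excess risk at least $1/4$. Let $\phi$ be the fraction of unserved clients, and divide each $G$ into its served part $G^+$ and its unserved part $G^-$.

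Define a random interior map by choosing one uniform client of each type independently. Let $g(v)$ be its threshold if it is served, and $v_k$ otherwise. A pair drawn from $\mathbf K/N$ consists of independent uniform clients whose types have law $\nu$. The probability that both are served and lie in one group is therefore at most $\Pr[g(v)=g(v')]$. By Lemma 5 and $\mathbf K\preceq\mathbf I$,

$$\frac1N\sum_G\mathbf 1_{G^+}^\top\mathbf K\mathbf 1_{G^+}\leqslant\tau,\qquad\frac1N\sum_G\mathbf 1_{G^-}^\top\mathbf K\mathbf 1_{G^-}\leqslant\phi.$$

The Cauchy–Schwarz inequality for the positive semidefinite form $\mathbf K$ now gives

$$Q(\mathcal G)\leqslant(\sqrt\tau+\sqrt\phi)^2+17a\leqslant\phi+3\sqrt\tau+17a\leqslant\phi+\beta.\qquad\square$$
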